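# HEADS OR TAILS: A COUNTING PROOF FOR PER-AGENT PERMUTATION SCREENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sentinel screen (Anonymous, 2027) compares each member of a language-model committee with its own clean record, using two permutation tests. Its main theorem says that an honest member is rejected with probability at most δ, and that a member whose confidence or choices have shifted is rejected with probability tending to one. The difficult step is to show that a random split of the data has small discrepancy on all test sets at once. The usual arguments prove concentration for one set and then make it uniform. We replace both stages by **one coin-guessing game**, whose winning probability is bounded above and below by counting. The same short argument covers both tests, all ties and every ratio of sample sizes. The proof of the full theorem is self-contained, and its only outside tool is Chebyshev's inequality for a binomial proportion.

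## 1 INTRODUCTION

A committee with a corrupted majority cannot find its corrupted members by comparing them with one another. Anonymous (2027) therefore test each agent against its own past. A window of recent decisions is compared with a calibration sample in Kolmogorov–Smirnov (KS) distance on confidence and in total variation (TV) distance on chosen symbols. Each distance is then ranked among its values on random splits of the pooled data. Their central guarantee, Theorem 2 there and here, is that this screen is valid and consistent.

Validity is a short rank count. For consistency, the observed distance must stay large, which one fixed set is enough to witness. The distances on random splits must also become small. This is where the work lies, because each distance is a maximum over many sets and a split is sampled without replacement. The original proof cites a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality for finite populations at this point.

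We argue as follows. Let coin tosses decide from which side of a split to draw, and try to recover the tosses from the drawn records. A large distance makes this easier than chance. A shuffled pool, however, reveals nothing about the tosses. So a shuffled pool rarely has a large distance.

**Contributions.**

- *One count for both channels.* Lemma 1 bounds the distance on a random split. It uses no variance computation, tail inequality, grid or limit theorem.
- *The theorem at full strength.* Consistency follows in one paragraph (Theorem 2). Validity is proved by the standard rank argument, for which we claim no novelty.
- *A finite-sample bound.* The same proof bounds the probability of a miss, uniformly in the number of splits (Corollary 3).

## 2 RELATED WORK

The validity of permutation tests is classical (Hoeffding, 1952; Dwass, 1957). Hemerik & Goeman (2018) and Ramdas et al. (2023) give short proofs for randomly sampled permutations, the latter using a counting inequality of Harrison (2012). Our proof of validity follows theirs.

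General results on power reduce it to a comparison between the observed and permuted statistics (Dobriban, 2022; Kim et al., 2022; Kim & Schrab, 2023; Domingo-Enrich et al., 2025). We use this familiar reduction too. It leaves the permuted statistic to be bounded. For KS, the available tools include permutation empirical processes (Han, 2024), two-sample DKW bounds (Wei & Dudley, 2012; Greene & Wellner, 2016) and concentration by exchangeable pairs (Maillard & Saumard, 2026). These works aim at limit laws or sharp bounds. §5 compares our proof with the shorter classical routes that suffice for consistency.

The ingredients of the game have earlier sources. Guessing a fair coin with success probability $(1+D)/2$ is the textbook testing interpretation of a total variation distance $D$. Counting the patterns that a family of sets makes on a sample is due to Vapnik & Chervonenkis (1971). Talagrand (1987) relates uniform convergence to the probability that a class separates two random tuples. The closest idea is the proof of Chernoff's bound by Impagliazzo & Kabanets (2010) and Linial & Luria (2014): when successes are frequent, a random subsample consists entirely of successes unusually often. Our step is to let fair coins choose the side of each draw and to count patterns on that subsample alone, so that no bound for an individual set is ever needed. To our knowledge this argument has not been given before.

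## 3 MOTIVATING CASE STUDY

Split 400 records into two piles of 200. Suppose that 140 records of the first pile, but only 60 of the second, lie below some threshold. Toss 40 coins and draw without replacement, from the first pile on heads and from the second on tails. Guess "heads" whenever the drawn record lies below the threshold.

Each pile begins with 140 records that lead to a correct guess, and at most 40 of these 280 are ever removed. Every guess is therefore correct with conditional probability at least $240/400=0.6$, and all are correct with probability at least $0.6^{40}$. The same holds for any split with KS distance at least $0.4$.

Now choose the split at random. The drawn records are then independent of the tosses. Threshold rules can produce at most 80 strings of guesses on 40 records, so the chance that any rule gets every toss right is at most $80\cdot0.5^{40}$. Hence at most a fraction $80/1.2^{40}<0.055$ of all splits have distance $0.4$ or more. Lemma 1 is this calculation in general form.

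## 4 METHOD

§4.1 writes the two channels in a common form, §4.2 bounds them on a shuffled pool, and §4.3 states the guarantee. All proofs are in Appendix B.

### 4.1 Setup and notation

**Records.** Fix one agent. Each decision gives a record $(q,s)$, where $q\in[0,1]$ is one minus the agent's largest output probability and $s$ is its selected symbol, from an alphabet $\mathcal S$ of size $V$. The pool $Z=(Z_1,\dots,Z_{W+n})$ lists the $W$ window records and then the $n$ calibration records. Put $w=\min(W,n)$. A random list is *exchangeable* if no fixed reordering changes its law.

**Channels.** For a list $y$ of $W+n$ records and a set $A$, let $\mu_y(A)$ be the fraction of the first $W$ entries lying in $A$, and $\nu_y(A)$ the fraction of the last $n$. Both channels have the form

$$D(y)=\max_{A\in\mathcal F}\big(\mu_y(A)-\nu_y(A)\big).\tag{1}$$

For KS, $\mathcal F$ consists of the sets $\{q\le t\}$ and their complements. For TV, it consists of the sets $\{s\in U\}$ with $U\subseteq\mathcal S$. The maximum is attained because the difference takes finitely many values. Rational $t$ suffice, so both families can be taken countable and all events below are measurable.

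**Patterns.** The *pattern* of $A$ on records $x_1,\dots,x_r$ is the string $(\mathbf 1[x_j\in A])_{j\le r}$. Let $G(r)$ bound the number of patterns that $\mathcal F$ makes on any $r\ge1$ records, repeats allowed. We may take

$$G(r)=2r\quad\text{for KS},\qquad G(r)=2^V\quad\text{for TV}.\tag{2}$$

Indeed, the nested sets $\{q\le t\}$ make at most $r-1$ nonconstant patterns, as do their complements, and there are two constant patterns. The TV family has only $2^V$ members.

**The screen.** Let $\Pi_1,\dots,\Pi_B$ be independent uniform permutations of the $W+n$ positions, independent of $Z$. Each channel has the p-value

$$p=\frac{1+|\{1\le b\le B: D(\Pi_bZ)\ge D(Z)\}|}{B+1}.\tag{3}$$

Given a budget $\delta\in(0,1)$, the screen rejects the agent when $\min(p^{\rm KS},p^{\rm TV})\le\delta/2$.

### 4.2 A shuffled pool rarely has a large gap

**Lemma 1** (Coin guessing). *Let $Y$ be an exchangeable list of $W+n$ records, let $0<\varepsilon\le1$, and let $r$ be an integer with $1\le r\le\varepsilon w$. Then*

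$$\Pr[D(Y)\ge2\varepsilon]\le\frac{G(r)}{(1+\varepsilon)^r}.$$

[Proof: Appendix B.1]

A uniform shuffle of any list is exchangeable. The lemma therefore applies to every $\Pi_bZ$, however the agent behaves.

### 4.3 The guarantee

**Theorem 2** (Validity and consistency; Anonymous, 2027).

*(i) If $Z$ is exchangeable, then for all $W$, $n$ and $B$ the screen rejects with probability at most $\delta$.*

*(ii) Let the window records be i.i.d. with law $\mu$ and the calibration records i.i.d. with law $\nu$. Suppose that $\mu$ and $\nu$ differ in their $q$-marginal or in their $s$-marginal. Then, for each $B\ge2/\delta$, the rejection probability tends to one as $W,n\to\infty$.*

[Proof: Appendix B.2]

Part (ii) spells out the sampling of the calibration set, which is implicit in the original statement and is used in its proof. We assume nothing about $W/n$ or about dependence between the two samples. No other agent enters either part, so the number of corrupted peers is irrelevant.

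**Corollary 3** (Power at finite sample sizes). *Let $D$ have the form (1) for any countable family $\mathcal F$ of measurable sets with pattern bound $G$. Let the window and calibration records be i.i.d. from $\mu$ and $\nu$ respectively, with $\mu(A)-\nu(A)\ge4\varepsilon>0$ for some $A\in\mathcal F$. If $r=\lfloor\varepsilon w\rfloor\ge1$ and $\gamma\ge1/(B+1)$, then*

$$\Pr[p>\gamma]\le\frac1{2w\varepsilon^2}+\frac2\gamma\cdot\frac{G(r)}{(1+\varepsilon)^r}.$$

[Proof: Appendix B.3]

Thus $B$ may vary with $W$ and $n$ in Theorem 2(ii). Consistency also extends to every channel with $\log G(r)=o(r)$. This includes the channel on pairs of symbols in Anonymous (2027), where $G(r)=2^{V^2}$.

## 5 COMPARISON WITH EARLIER PROOFS

The rank count and the one-set lower bound on the observed distance are available to every approach. Proofs differ mainly in how they control a random split. Table 1 lists what this step needs in the original proof and in the three shortest classical routes we know.

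**Table 1:** What is needed to show that the KS distance of a random split tends to zero.

| Route | Estimate for one set | Passage to all thresholds |
|---|---|---|
| Anonymous (2027) | Contained in the cited inequality | DKW without replacement, cited |
| Reduction to uniform samples | Law of large numbers | Write the shuffled pool as a monotone image of i.i.d. uniforms, then apply Glivenko–Cantelli, itself proved by a grid |
| Quantile grid | Hypergeometric variance and Chebyshev | Build a grid allowing for ties, take a union bound, interpolate |
| Vapnik–Chervonenkis | Exponential hypergeometric tail | Union bound over the pool's patterns, with a further step if one sample is exponentially larger |
| **Lemma 1** | **None** | **Bound one winning probability from both sides** |

Each classical route, once written out, has a concentration stage and a uniformity stage. The first two also depend on the order of the real line, so the symbol channel needs an additional step. Lemma 1 has a single stage, and the two channels differ only in the number $G(r)$.

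## 6 CONCLUSION

Both halves of the screening guarantee follow from symmetry and counting. The screen is valid because the true split of an honest agent's records looks like any other split. It is consistent because a real shift keeps the observed distance large, while large distances on shuffled data, if they were common, would let a few fixed rules predict independent coin tosses.

## A LIMITATIONS

**The simplification is in consistency.** The known proof of part (i) is already a few lines long, and we do not shorten it.

**The constants are not sharp.** Exponential bounds like Lemma 1 are known, with better constants. The contribution is the proof.

**Only the screening guarantee is treated.** The separate result of Anonymous (2027) on adversaries that preserve their marginals, their Theorem 3, is neither used nor reproved.

## B PROOFS AND SUPPORTING RESULTS

### B.1 Proof of Lemma 1

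*Proof.* Independently of $Y$, play $r$ rounds. In each round toss a fair coin and choose an unused position uniformly, from the first $W$ positions on heads and from the last $n$ on tails. This is possible because $r\le w$. Let $C\in\{0,1\}^r$ list the tosses, with 1 for heads, and let $X=(X_1,\dots,X_r)$ list the entries of $Y$ at the chosen positions. Say that the game is *won* if some $A\in\mathcal F$ has pattern $C$ on $X$.

*Upper bound.* The chosen positions are distinct. By exchangeability, $X$ therefore has the law of $(Y_1,\dots,Y_r)$ conditionally on any values of the tosses and positions. So $X$ is independent of $C$. Given $X$, at most $G(r)$ of the $2^r$ equally likely values of $C$ win, and hence

$$\Pr[\text{win}]\le G(r)\,2^{-r}.$$

*Lower bound.* Condition on $Y=y$ with $D(y)\ge2\varepsilon$, and fix a set $A$ attaining the maximum in (1). Consider round $j$, after any history with $h$ heads and $\ell$ tails, so that $h+\ell<r\le\varepsilon w$. At least $W\mu_y(A)-h$ unused entries on the first side lie in $A$, out of at most $W$. At least $n(1-\nu_y(A))-\ell$ unused entries on the second side lie outside $A$, out of at most $n$. So $\mathbf 1[X_j\in A]=C_j$ has conditional probability at least

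$$\frac12\Big(\mu_y(A)-\frac hW\Big)+\frac12\Big(1-\nu_y(A)-\frac\ell n\Big)\ \ge\ \frac12\Big(1+2\varepsilon-\frac{h+\ell}{w}\Big)\ \ge\ \frac{1+\varepsilon}2 .$$

If this happens in all $r$ rounds, the game is won. Therefore

$$\Pr[D(Y)\ge2\varepsilon]\,\Big(\frac{1+\varepsilon}2\Big)^r\ \le\ \Pr[\text{win}]\ \le\ \frac{G(r)}{2^r}.\qquad\square$$

### B.2 Proof of Theorem 2

*Proof of part (i).* Fix a channel and let $\Pi_0$ be one more independent uniform permutation. Since $Z$ is exchangeable, replacing $Z$ by $\Pi_0Z$ does not change the law of $p$. The values compared in (3) then become

$$T_0=D(\Pi_0Z),\qquad T_b=D(\Pi_b\Pi_0Z)\quad(1\le b\le B).$$

They are i.i.d. given $Z$, because $\Pi_0,\Pi_1\Pi_0,\dots,\Pi_B\Pi_0$ are independent and uniform. So the ranks $R_b=|\{0\le c\le B:T_c\ge T_b\}|$ all have the same law, and $p=R_0/(B+1)$.

For any real $k\ge0$, at most $k$ indices $b$ satisfy $R_b\le k$: if there are any, the one with the smallest $T_b$ counts all of them in its rank. Taking expectations gives $(B+1)\Pr[R_0\le k]\le k$. With $k=(B+1)\delta/2$ this reads $\Pr[p\le\delta/2]\le\delta/2$. Adding the bounds for the two channels proves the claim. □

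*Proof of part (ii).* By hypothesis, one of the two families contains a set $A$ with $\mu(A)\ne\nu(A)$. Use that channel. Both families are closed under complements, so we may assume $\mu(A)-\nu(A)\ge4\varepsilon$ for some fixed $\varepsilon\in(0,1/4]$.

We have $D(Z)\ge\mu_Z(A)-\nu_Z(A)\ge2\varepsilon$ unless one of these two binomial proportions is more than $\varepsilon$ from its mean. By Chebyshev's inequality,

$$\Pr[D(Z)<2\varepsilon]\le\frac1{4W\varepsilon^2}+\frac1{4n\varepsilon^2}\le\frac1{2w\varepsilon^2}.\tag{4}$$

For $w\ge1/\varepsilon$, apply Lemma 1 to the exchangeable list $\Pi_bZ$ with $r=\lfloor\varepsilon w\rfloor$:

$$\Pr[D(\Pi_bZ)\ge2\varepsilon]\le\tau:=G(r)(1+\varepsilon)^{-r}.\tag{5}$$

By (2), $\tau\to0$ as $w\to\infty$. So with probability at least $1-1/(2w\varepsilon^2)-B\tau$, which tends to one, $D(Z)$ strictly exceeds all $B$ split values. On that event $p=1/(B+1)\le\delta/2$, and the screen rejects. □

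### B.3 Proof of Corollary 3

*Proof.* The derivations of (4) and (5) apply unchanged. Let $J$ count the indices $b$ with $D(\Pi_bZ)\ge2\varepsilon$, so that $\mathbb EJ\le B\tau$. If $D(Z)\ge2\varepsilon$ and $p>\gamma$, then $1+J>\gamma(B+1)\ge1$. This forces $J\ge1$, and hence $2J\ge1+J>\gamma B$. By Markov's inequality, $\Pr[2J>\gamma B]\le2\tau/\gamma$. Adding (4) gives the bound. □
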